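# Optimal Stochastic Hard Thresholding for Nonconvex Sparse Learning: Breaking the $\sqrt{n\kappa}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a hard thresholding method based on stochastic proximal cuts (SPC-HT) for minimizing an average of $n$ losses under a sparsity constraint. Let $k$ be the target sparsity and $\kappa$ the restricted condition number. For restricted convex and smooth losses, SPC-HT halves the estimation error with
$$\tilde O\big(n+\min\{\sqrt{n\kappa},\ n^{2/3}(\kappa k)^{1/3}\}\big)$$
component gradients. SCSG-HT (Liang et al. 2020) has the bound $O(n\kappa)$ at high precision, and accelerated variance reduction has $O(n+\sqrt{n\kappa})$. For all $n,\kappa,k$ and in high dimension, our bound is optimal up to logarithms among randomized algorithms that recover approximately sparse minimizers. We also determine the optimal complexity for nonconvex, mean-square smooth losses. Under a variance bound alone, the cost is $\tilde O(B+\min\{\sqrt\kappa,(B\kappa k)^{1/3}\})$, where the batch size $B$ does not depend on $n$. The restricted conditions are needed only at sparsity level $O(\kappa k)$.

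## Introduction

This paper studies the oracle complexity of sparse empirical risk minimization,
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad\|x\|_0\le k.\tag{1}$$
The problem is NP-hard in general. It can be solved approximately when $f$ is $\rho$-strongly convex and $L$-smooth along $s$-sparse directions, for $s$ large enough. We write $\kappa=L/\rho$.

Liang et al. (2020) combined hard thresholding (HT) with stochastically controlled stochastic gradients. Their main theorem bounds the squared estimation error by $\epsilon$ plus a residual determined by the gradient at the target. It leads to $O(\min\{n,1/\epsilon\}\kappa\log(1/\epsilon))$ oracle calls and requires $s=\Omega(\kappa^4k)$. (Our $k$ is their $k^*$.) Other methods need fewer calls, down to the $n+\sqrt{n\kappa}$ that is optimal without sparsity. We show that sparsity permits a further polynomial gain.

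**Table 1:** Oracle calls needed to halve the error, up to logarithms. Here $B=1+\sigma^2/(\rho^2\epsilon)$, where $\sigma^2$ bounds the gradient variance. Methods marked † assume global convexity and smoothness, with their own versions of $\rho$.

| Algorithm | Level $s$ | Oracle calls |
|---|---|---|
| SCSG-HT (Liang et al. 2020) | $\kappa^4k$ | $\min\{n,1/\epsilon\}\kappa$ |
| SVRG-HT (Li et al. 2016) | $\kappa^2k$ | $n+\kappa$ |
| Regularized IHT (Axiotis and Sviridenko 2022) | $\kappa k$ | $n\kappa$ |
| Rest-Katyusha† (Tang et al. 2018) | – | $n+\sqrt{n\kappa}$ |
| AC-SA† (Ghadimi and Lan 2013) | – | $B+\sqrt\kappa$ |
| Full-gradient level method† (Loginov et al. 2026), if restarted | – | $n(\kappa k)^{1/3}$ |
| **SPC-HT, Option I** | $\kappa k$ | $n+\min\{\sqrt{n\kappa},n^{2/3}(\kappa k)^{1/3}\}$ |
| **SPC-HT, Option II** | $\kappa k$ | $B+\min\{\sqrt\kappa,(B\kappa k)^{1/3}\}$ |

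The **main contributions** are the following.

- We improve on $n+\sqrt{n\kappa}$ whenever $\kappa\gg nk^2$. For constant $k$ and $\kappa=n^3$, the best earlier finite-sum bounds in Table 1 give $n^2$, and ours gives $n^{5/3}$.
- We prove a matching lower bound for every $n$. It allows arbitrary randomized algorithms and arbitrary query points.
- We keep the sample-size independence of SCSG-HT, with a bound that improves on accelerated stochastic approximation when $Bk\ll\sqrt\kappa$.

Our estimator is $k$-sparse. A second output, which is $O(\kappa k)$-sparse, approaches or beats the optimal value of (1) with no residual term.

## Related Work

**Hard thresholding methods.** Jain, Tewari, and Kar (2014) analyzed gradient descent with HT at sparsity $O(\kappa^2k)$. Li et al. (2016) and Shen and Li (2018) added variance reduction. Axiotis and Sviridenko (2022) reached sparsity $O(\kappa k)$, and Lin, Mirrokni, and Woodruff (2026) gave conditional evidence that efficient algorithms cannot lower this exponent.

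**Accelerated stochastic methods.** The rate $n+\sqrt{n\kappa}$ (Allen-Zhu 2017) is optimal for general convex finite sums (Woodworth and Srebro 2016). Tang et al. (2018) obtained it under restricted strong convexity. Our outer loop, which shrinks an $l_1$ ball and thresholds between stages, follows Agarwal, Negahban, and Wainwright (2012), Juditsky, Kulunchakov, and Tsyntseus (2020), and Ilandarideva et al. (2023). Acceleration through proximal subproblems is the idea of Catalyst (Lin, Mairal, and Harchaoui 2015), and we contract the subproblems as in Doikov and Nesterov (2020). Our inner solvers are variants of those of Xiao and Zhang (2014) and Lan (2012).

**Steiner point methods.** These are the closest earlier work. Bubeck et al. (2020) bounded the movement of the Steiner points of nested sets, and Martínez-Rubio and Guzmán (2026) applied this to optimization. Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtained error $\tilde O(1/T^3)$ from $T$ exact gradients of a smooth convex function on an $l_1$ ball, matching Guzmán and Nemirovski (2015). The cube root comes from these works. Our addition is to show that about one pass of component gradients yields a cut as deep as an exact gradient of an $(L/n)$-smooth function would, and that no algorithm can use a pass better.

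## Preliminaries

We write $\|\cdot\|$ for the $l_2$ norm and assume $1\le k\le d$. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. Define
$$\|g\|_{(k)}=\|\mathcal H_k(g)\|,\qquad \operatorname{tail}(x)=\|x-\mathcal H_k(x)\|+\frac{\|x-\mathcal H_k(x)\|_1}{\sqrt k},\qquad \mathcal T(\chi)=\min\{\chi^{1/2},(k\chi)^{1/3}\}.$$
The tail is the usual measure of approximate sparsity (Needell and Tropp 2009). Splitting $g$ into its $m$ largest entries and the rest gives, for every $m\ge1$,
$$|\langle g,u\rangle|\le\|g\|_{(m)}\big(\|u\|+\|u\|_1/\sqrt m\big).\tag{2}$$
The letter $C$ denotes sufficiently large absolute constants.

**Definition 1** (Agarwal and Bottou 2014). One call to the incremental first-order oracle (IFO) at $(x,z)$ reveals $f_z(x)$ and $\nabla f_z(x)$.

**Definition 2** (Nemirovski and Yudin 1983). The *median* of $w_1,\dots,w_\nu$ is the $w_i$ that is the center of the smallest ball containing more than half of these points.

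If more than half of the points lie within $\varepsilon$ of a target, then the median lies within $3\varepsilon$ of it. Indeed, its ball has radius at most $2\varepsilon$ and contains one of those points.

Let $\ell=e^2\ln(3d)$ and $\omega(u)=\frac\ell2\|u\|_{1+1/\ln(3d)}^2$. For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball, Carlen, and Lieb 1994). Hence $\omega$ is 1-strongly convex with respect to $\|\cdot\|_1$. Also $0\le\omega(u)\le\frac\ell2\|u\|_1^2$ and $\|\nabla\omega(u)\|_\infty\le\ell\|u\|_1$.

## The Proposed SPC-HT Method

The constants $\rho,L,\sigma,\Lambda$ are those of Assumptions 1 and 2 below. Put
$$\tau=\frac{\rho}{20000k},\qquad m=\lceil40000\kappa k\rceil+1,\qquad\text{so that}\quad \tau\ge\frac{2L}{m-1}.$$
A *stage* with center $c$ and radius $R$ minimizes $f$ approximately over
$$X=\{x:\|x-c\|\le R,\ \|x-c\|_1\le r\},\qquad r=2\sqrt kR.$$
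Option I takes $\Lambda$ from Assumption 2. Option II takes $B_R=1+\sigma^2/(\rho R)^2$ and $\Lambda=\max\{\rho,L/B_R^2\}$. The remaining parameters are
$$\delta=4\tau r^2=\frac{\rho R^2}{1250},\quad\chi=\frac\Lambda\rho,\quad T=\mathcal T(\chi),\quad\alpha=\frac1{6\ell T},\quad\Delta=\frac12\sqrt{\frac{\delta}{\Lambda\alpha}},\quad\zeta=\min\Big\{\frac{\alpha\delta}{18},\frac{\delta^2}{432\Lambda R^2}\Big\}.$$
Let $I$ be the least integer with $2^I\cdot8\delta\ge LR^2$, and let $\nu=\lceil C\ln(2d\kappa J/\beta)\rceil$.

**Algorithm 1** SPC-HT

```
Require: sparsity k, radius R_0, number of stages J, failure probability β
 1: x̃(0) = 0
 2: for j = 0, ..., J-1 do                                       (stage)
 3:    c = x̃(j),  R = R_j = 2^(-j) R_0
 4:    x = argmin over v in X of <ĝ, v>, where ĝ estimates ∇f(c)
 5:    for Γ = 2^I·8δ, ..., 16δ, 8δ do                           (phase)
 6:       reset the pivot p
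 7:       repeat ⌈C T ln(2dκ)⌉ times                             (round)
 8:          y = (1-α)x + αp,   Q = (1-α)x + αX
 9:          w_1, ..., w_ν = independent runs of Prox(Q, y)
10:          if the estimate of f(w_i) - f(x) is ≤ -αΓ/4 for some i
11:             then x = w_i
12:             else a = y - median(w_1, ..., w_ν),  e = a/‖a‖,
                     update p with the cut {v : <e, p - v> ≥ Δ}
13:    x(j) = x,   x̃(j+1) = H_k(x)
```

**Estimates.** Option I computes gradients and function differences exactly. Option II estimates them by sampling, as in Lemma 4.

**Pivots.** If $\chi\le k^2$, the pivot starts at $c$, and a cut replaces it by the Euclidean projection of $p-\Delta e$ onto $X$. If $\chi>k^2$, let $K$ be the intersection of $X$ with the cuts of the current phase. The pivot is then the average of $\arg\max_{v\in K}\langle g,v\rangle$ over $\lceil C\nu(1+R^2/\Delta^2)\rceil$ fresh standard Gaussian vectors $g$. A phase ends early if $a=0$ or $K$ is empty.

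**Proximal steps.** Prox$(Q,y)$ approximately minimizes $\psi=f+h$ over $Q$, where
$$h(x)=3\Lambda\|x-y\|^2+6\tau\,\omega(x-y).$$
Let $V(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$, and define
$$\mathcal M_\gamma(x',g)=\arg\min_{x\in Q}\{\langle g,x\rangle+h(x)+\gamma V(x,x')\}.$$
Each step below draws a fresh uniform index $z$.

- *Option I.* Start from a minimizer $x_0$ of $\langle\nabla f(y),\cdot\rangle$ on $Q$ and run $\lceil C\ln(2d\kappa)\rceil$ epochs. An epoch takes $32n$ steps
$$x_{t+1}=\mathcal M_{4n}\big(x_t,\ \nabla f_z(x_t)-\nabla f_z(x_0)+\nabla f(x_0)\big)$$
and then replaces $x_0$ by a uniformly chosen one of $x_0,\dots,x_{32n-1}$. Return the final $x_0$.
- *Option II.* Let $\theta=1/(C\ell B_R)$. Start from a minimizer $x_0=v_0$ of $\langle\nabla f_z(y),\cdot\rangle$ on $Q$. Take $\lceil C\theta^{-1}\ln(2d\kappa B_R)\rceil$ steps
$$y_t=(1-\theta)x_t+\theta v_t,\quad v_{t+1}=\mathcal M_{1/\theta}(v_t,\nabla f_z(y_t)),\quad x_{t+1}=(1-\theta)x_t+\theta v_{t+1},$$
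and return the last $x_t$.

Besides calling the IFO, the method solves polynomially many explicit convex programs that do not access the data. We treat their solutions as exact.

## Theoretical Analysis

All $f_z$ are continuously differentiable, and $E_z$ denotes the average over $z\in[n]$. The first assumption is that of Liang et al. (2020), at level $s=2m=O(\kappa k)$. As in their paper, the difference $x-x'$ must be sparse, while the points themselves may be dense.

**Assumption 1.** Let $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$.

(i) $D_f(x,x')\ge\frac\rho2\|x-x'\|^2$ whenever $\|x-x'\|_0\le2m$.

(ii) $D_f(x,x')\le\frac L2\|x-x'\|^2$ whenever $\|x-x'\|_0\le2m$.

(iii) $E_z\|\nabla f_z(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Option I replaces (iii) by a condition on the individual losses.

**Assumption 2.** For some $\Lambda\in[\rho,L]$ and all $u=x-x'$ with $\|u\|_0\le m$,
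$$E_z\|\nabla f_z(x)-\nabla f_z(x')\|_{(m)}^2\le n\Lambda\big(\langle\nabla f(x)-\nabla f(x'),u\rangle+\Lambda\|u\|^2\big).$$

This covers the two standard settings of variance reduction.

- **(C) Convex losses.** If $0\le D_{f_z}(x,x')\le\frac L2\|u\|^2$ at level $2m$, we may take $\Lambda=\max\{\rho,L/n\}$. To see this, restrict $f_z$ to the coordinates in the support of $u$ and the $m$ largest coordinates of its gradient difference, and apply co-coercivity.
- **(M) Mean-square smooth losses.** If the left side is at most $L^2\|u\|^2$, we may take $\Lambda=\max\{\rho,L/\sqrt n\}$.

Below, $\tilde O$ hides powers of $\log(2d\kappa J/\beta)$ and, for Option II, of the logarithm of the batch size.

**Theorem 1.** *Suppose Assumption 1(i)–(ii) holds, together with Assumption 2 for Option I or Assumption 1(iii) for Option II. With probability at least $1-\beta$, the $k$-sparse output satisfies, for every $x^*\in\mathbb R^d$ with $\|x^*\|\le R_0$,*
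$$\|\tilde x^{(J)}-x^*\|\le\max\{2^{-J}R_0,\ 2500\,g(x^*)\},\qquad g(x^*)=\frac{\|\nabla f(x^*)\|_{(k)}}{\rho}+\operatorname{tail}(x^*).\tag{3}$$
*A stage of radius $R$ uses $\tilde O(n\,\mathcal T(\Lambda/\rho))$ IFO calls under Option I, and $\tilde O(B_R+\min\{\sqrt\kappa,(B_R\kappa k)^{1/3}\})$ under Option II.*

Taking $J=\lceil\log_4(R_0^2/\epsilon)\rceil$ and substituting for $\Lambda$ gives the explicit rates.

**Corollary 1.1.** *Let $0<\epsilon<R_0^2$ and $B=1+\sigma^2/(\rho^2\epsilon)$. With probability at least $1-\beta$, SPC-HT reaches $\|\tilde x^{(J)}-x^*\|^2\le\epsilon+O(g(x^*)^2)$ with $\tilde O(JS)$ IFO calls, where*
$$S=\begin{cases}n+\min\{\sqrt{n\kappa},\ n^{2/3}(\kappa k)^{1/3}\}&\text{in setting (C)},\\ n+\min\{n^{3/4}\sqrt\kappa,\ n^{5/6}(\kappa k)^{1/3}\}&\text{in setting (M)},\\ B+\min\{\sqrt\kappa,\ (B\kappa k)^{1/3}\}&\text{under Assumption 1 alone}.\end{cases}$$

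**Remark 1.** The bound of Liang et al. (2020) multiplies its gradient and variance terms by a factor proportional to the step size $\eta$. This gives it no advantage over (3). Their $x^*$ is optimal under a sparsity budget that it does not exhaust, so $\nabla f(x^*)=0$ and our residual vanishes too.

On the variance term, the factor cannot hold. Take $d=1$ and $f_z(x)=\frac12(x-b_z)^2$ with balanced signs $b_z$, and start at $x^*=0$. With mini-batch size one and batch size $B\in[1/\eta,n/2]$, one epoch of their method moves a constant fraction of the way to the batch mean with constant probability. The mean squared error is then $\Omega(1/B)$, whereas their bound is $O(\eta/B)$.

The same run also controls the objective value, however large $\nabla f(x^*)$ is.

**Corollary 1.2.** *Under the assumptions and within the cost of Theorem 1, one can compute $\bar x$ with $\|\bar x\|_0\le m+k$ such that, with probability at least $1-\beta$,*
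$$f(\bar x)\le f(x^*)+\rho\,4^{-J}R_0^2\quad\text{for every $k$-sparse $x^*$ with }\|x^*\|\le R_0.$$

By Assumption 1(i), the radius $R_0=2\|\nabla f(0)\|_{(k)}/\rho$ covers every solution of (1). We next show that the two finite-sum rates are optimal.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n,k\ge1$, $\kappa\ge1$, $\varepsilon_0\in(0,1]$ and $d\ge C\kappa^3$. Put $\chi=\kappa/n$ in setting (C) and $\chi=\kappa/\sqrt n$ in setting (M). There is a distribution over problems that satisfy Assumption 1(i)–(ii) and the conditions of that setting at all sparsity levels, with $\rho=1$ and $L=\kappa$, and whose global minimizers have $\|x^*\|\le2$ and $\operatorname{tail}(x^*)\le\varepsilon_0$. On this distribution, any randomized algorithm that makes fewer than*
$$\frac n{16}\max\big\{1,\lfloor\mathcal T(c_0\varepsilon_0^2\chi)\rfloor\big\}$$
*IFO calls returns a point within $1/4$ of $x^*$ with probability at most $1/3$. If $k\ge\sqrt\chi$, the minimizers are exactly $k$-sparse.*

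With $\varepsilon_0=1/20000$, $R_0=2$ and $J=4$, guarantee (3) gives error at most $1/8$ on these problems. So no algorithm with guarantee (3) improves the first two rates of Corollary 1.1 by more than logarithmic factors.

## Proofs for the Convergence Analysis

We first pass from sparse directions to all directions, using Maurey's sampling argument as in the transfer principle of Oliveira (2016). Define the norm $N(u)=(\Lambda\|u\|^2+\tau\|u\|_1^2)^{1/2}$, with dual norm $N_*$.

**Lemma 3.** *For all $x,x'\in\mathbb R^d$ and $u=x-x'$, we have $\|\nabla f(x)-\nabla f(x')\|_\infty\le L\|u\|_1$ and*
$$\rho\|u\|^2-\tau\|u\|_1^2\le\langle\nabla f(x)-\nabla f(x'),u\rangle\le L\|u\|^2+\tau\|u\|_1^2.\tag{4}$$
*Under Assumption 2, we also have*
$$E_zN_*(\nabla f_z(x)-\nabla f_z(x'))^2\le2n\big(\langle\nabla f(x)-\nabla f(x'),u\rangle+N(u)^2\big).\tag{5}$$

*Proof.* Convolution with a smooth compactly supported density preserves the hypotheses, by Jensen's inequality. The conclusions pass to the limit as the density concentrates. So we may assume that the Hessians $H$ and $H_z$ of $f$ and $f_z$ exist and are continuous.

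The $2\times2$ principal submatrices of $H$ are positive semidefinite with diagonal entries at most $L$. Hence $|H_{ij}|\le L$, which gives the first claim.

Let $U$ be the average of $m$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_i)\mathbf e_i$ with probability $|u_i|/\|u\|_1$. Then $EU=u$ and $\|U\|_0\le m$. Let $A$ be symmetric, nonnegative on $m$-sparse vectors, with diagonal entries at most $2L$. Then
$$0\le E\,U^\top AU\le\Big(1-\frac1m\Big)u^\top Au+\frac{2L}m\|u\|_1^2\le\Big(1-\frac1m\Big)\big(u^\top Au+\tau\|u\|_1^2\big).$$
Take $A=H-\rho\,\mathrm{Id}$ and $A=L\,\mathrm{Id}-H$, and integrate along the segment from $x'$ to $x$. This gives (4).

Now take $A=H+\Lambda\,\mathrm{Id}$. Jensen's inequality and the infinitesimal form of Assumption 2 give
$$E_z\|H_zu\|_{(m)}^2\le n\Lambda\,E\,U^\top AU\le n\Lambda\big(u^\top Hu+N(u)^2\big).$$
By (2) and $\tau\ge\Lambda/m$, we have $N_*(g)^2\le2\|g\|_{(m)}^2/\Lambda$. Integrating and applying Jensen's inequality again gives (5). ∎

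By integration, the bounds in (4) also hold for $2D_f(x,x')$, and for $t\in[0,1]$,
$$f((1-t)x+tx')\le(1-t)f(x)+tf(x')-\tfrac{t(1-t)}2\big(\rho\|u\|^2-\tau\|u\|_1^2\big).\tag{6}$$
We will often use that $\tau\|u\|_1^2\le\delta$ when $x,x'\in X$.

**Lemma 4.** *Under Assumption 1(iii), $O(B_R\nu)$ IFO calls suffice to estimate $\nabla f(x)$ within $\delta/(8R)$, or $f(x)-f(x')$ within $\delta\|x-x'\|/(8R)$, with failure probability $e^{-\Omega(\nu)}$.*

*Proof.* Integration along the segment shows that $f_z(x)-f_z(x')$ has variance at most $\sigma^2\|x-x'\|^2$. Since $\delta/R=\rho R/1250$, a mean of $CB_R$ samples meets a third of either tolerance with probability $3/4$, by Chebyshev's inequality. Take the median of $\nu$ such means. ∎

The next lemma shows that a proximal step costs about one pass, or one batch.

**Lemma 5.** *Prox$(Q,y)$ returns $w\in Q$ with $\psi(w)\le\min_Q\psi+\zeta$ with probability at least $3/4$. It uses $\tilde O(n)$ IFO calls under Option I and $\tilde O(B_R)$ under Option II.*

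*Proof.* We have $V(x,x')\ge3N(x-x')^2$ and $D_f(x,x')\ge-\frac12N(x-x')^2$, so $\psi$ is strongly convex. Let $x^\circ$ be its minimizer on $Q$, and let $\mathcal E(x)=\psi(x)-\psi(x^\circ)$. Then $\mathcal E(x)\ge\frac52N(x-x^\circ)^2$ on $Q$. Define
$$P(x)=\langle\nabla f(x)-\nabla f(x^\circ),x-x^\circ\rangle,\quad W(x)=\langle\nabla f(x^\circ)+\nabla h(x),x-x^\circ\rangle,\quad\Psi=P+W.$$
Convexity gives $\Psi(x)=\langle\nabla\psi(x),x-x^\circ\rangle\ge\mathcal E(x)$. Optimality of $x^\circ$ gives $W(x)\ge V(x^\circ,x)+V(x,x^\circ)\ge6N(x-x^\circ)^2$. Since $P(x)\ge-N(x-x^\circ)^2$, it follows that
$$V(x^\circ,x)\le W(x)\le\tfrac65\Psi(x),\qquad P(x)+N(x-x^\circ)^2\le\Psi(x).\tag{7}$$

The choice of $x_0$ and Lemma 3 give $\Psi(x_0)\le(L+6\Lambda+6\tau\ell)(2\alpha r)^2=O(\ell kLR^2)$ under Option I. Under Option II, $E\Psi(x_0)$ obeys the same bound plus $2\sigma R$. Since $T\le\chi$, we have $\zeta=\Omega(\rho R^2/(\ell\chi))$. By Markov's inequality, it suffices to reach $E\mathcal E(w)\le\zeta/4$.

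*Option I.* Let $V_t=V(x^\circ,x_t)$, and let $\xi_t$ be the gradient estimate at step $t$ minus $\nabla f(x^\circ)$. Testing the optimality condition for $x_{t+1}$ at $x^\circ$ gives
$$\langle\xi_t,x_{t+1}-x^\circ\rangle+W(x_{t+1})\le4n\big(V_t-V_{t+1}-V(x_{t+1},x_t)\big).$$
Young's inequality turns this into
$$\langle\xi_t,x_t-x^\circ\rangle+W(x_{t+1})\le4n(V_t-V_{t+1})+\frac{N_*(\xi_t)^2}{48n}.$$
The first term has conditional mean $P(x_t)$. Write
$$\xi_t=[\nabla f_z(x_t)-\nabla f_z(x^\circ)]-[\nabla f_z(x_0)-\nabla f_z(x^\circ)]+[\nabla f(x_0)-\nabla f(x^\circ)].$$
By (5) and (7), $E_zN_*(\xi_t)^2\le6n(\Psi(x_t)+2\Psi(x_0))$. Summing over an epoch, conditionally on $x_0$, gives
$$\frac78\sum_{t<32n}E\Psi(x_t)\le(1+4n)W(x_0)+8n\Psi(x_0)\le14n\Psi(x_0).$$
So each epoch halves $E\Psi$, and $O(\log(2d\kappa))$ epochs suffice.

*Option II.* Let $V_t=V(x^\circ,v_t)$ and $\xi_t=\nabla f_z(y_t)-\nabla f(y_t)$. Let $\psi_t$ be $h$ plus the linearization of $f$ at $y_t$. Since $\theta^2\le\Lambda/L$, the upper bound on $D_f$ gives
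$$\psi(x_{t+1})\le(1-\theta)\psi_t(x_t)+\theta\psi_t(v_{t+1})+\tfrac12N(v_{t+1}-v_t)^2.$$
Optimality of $v_{t+1}$ gives
$$\theta\psi_t(v_{t+1})\le\theta\psi_t(x^\circ)+V_t-(1+\theta)V_{t+1}-3N(v_{t+1}-v_t)^2+\theta\langle\xi_t,x^\circ-v_{t+1}\rangle.$$
We have $\psi_t(x)\le\psi(x)+\frac12N(x-y_t)^2$ and $\theta\le\frac12$. Replacing $\psi_t$ by $\psi$ at $x_t$ and $x^\circ$ therefore costs at most
$$\big(\theta^2+\tfrac\theta2\big)\big(N(x_t-x^\circ)^2+N(v_t-x^\circ)^2\big)\le\theta\big(\tfrac25\mathcal E(x_t)+\tfrac13V_t\big).$$
The term $\langle\xi_t,x^\circ-v_t\rangle$ has mean zero, and
$$\theta\langle\xi_t,v_t-v_{t+1}\rangle-\tfrac52N(v_{t+1}-v_t)^2\le\frac{\theta^2\|\xi_t\|^2}{10\Lambda}.$$
Put $\Phi_t=\mathcal E(x_t)+(1+\theta)V_t$. Using $1+\theta/3\le(1-\theta/3)(1+\theta)$, we obtain
$$E\Phi_{t+1}\le(1-\theta/3)E\Phi_t+\frac{\theta^2\sigma^2}{10\Lambda}.$$
The accumulated noise is at most $\theta\sigma^2/\Lambda\le\rho R^2/(C\ell\chi)\le\zeta/8$. Since $\Phi_0\le3\Psi(x_0)$, the initial term falls below $\zeta/8$ within the prescribed number of steps. ∎

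The *Steiner point* of a nonempty compact convex set $K$ is $\operatorname{st}(K)=E\arg\max_{v\in K}\langle g,v\rangle\in K$, where $g$ is standard Gaussian. From now on we work on the event that:

- all estimates meet the tolerances of Lemma 4;
- in every round, more than half of the Prox runs succeed;
- every Gaussian pivot lies within $\Delta/2$ of $\operatorname{st}(K)$.

Given the past, each requirement fails with probability $e^{-\Omega(\nu)}$. For the pivots, this follows from McDiarmid's inequality, because the averaged points lie in a ball of radius $R$. A union bound shows that the event has probability at least $1-\beta$.

The key step is that a round without progress produces a deep cut.

**Lemma 6.** *If Line 11 is executed, $f(x)$ decreases by at least $\alpha\Gamma/8$. If Line 12 is executed and $v\in X$ satisfies $f(v)<f(x)-\Gamma$, then $a\ne0$ and $\langle e,p-v\rangle\ge\Delta$.*

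*Proof.* Since $\|w_i-x\|\le2\alpha R$, the estimates in Line 10 have error at most $\alpha\delta\le\alpha\Gamma/8$. This proves the first claim.

For the second, put $a^\circ=y-x^\circ$ and $v'=(1-\alpha)x+\alpha v\in Q$. Then $v'-x^\circ=a^\circ+\alpha(v-p)$. The function $\phi=f+6\tau\omega(\cdot-y)$ is convex by (4), so optimality of $x^\circ$ gives
$$\phi(v')\ge\phi(x^\circ)+6\Lambda\langle a^\circ,v'-x^\circ\rangle=\psi(x^\circ)+3\Lambda\|a^\circ\|^2-6\Lambda\alpha\langle a^\circ,p-v\rangle.$$
On the other hand, (6) gives
$$\phi(v')\le f(x)-\alpha\Gamma+\tfrac12\alpha\delta+3\ell\alpha^2\delta\le f(x)-\alpha\Gamma+\alpha\delta.$$
Some successful $w_i$ was rejected, so $\psi(x^\circ)\ge f(w_i)-\zeta\ge f(x)-\alpha\Gamma/4-2\alpha\delta$. Combining these bounds with $\Gamma\ge8\delta$ yields
$$6\Lambda\alpha\langle a^\circ,p-v\rangle\ge3\Lambda\|a^\circ\|^2+3\alpha\delta.$$

Since $\psi$ is $6\Lambda$-strongly convex, every successful run lies within $\sqrt{\zeta/(3\Lambda)}$ of $x^\circ$. Hence $\|a-a^\circ\|\le\sqrt{3\zeta/\Lambda}$. Using $\|p-v\|\le2R$ and the definition of $\zeta$,
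$$6\Lambda\alpha\langle a,p-v\rangle\ge\tfrac32\Lambda\|a\|^2-9\zeta+3\alpha\delta-12\alpha R\sqrt{3\zeta\Lambda}\ge\tfrac32\big(\Lambda\|a\|^2+\alpha\delta\big).$$
The right side is positive and at least $3\|a\|\sqrt{\Lambda\alpha\delta}$, which proves the claim. ∎

**Lemma 7.** *If some $v\in X$ satisfies all the cuts of a phase, the phase has $O(T\log(2d\kappa))$ cuts.*

*Proof.* Note that $R^2/\Delta^2=O(\chi/(\ell T))$. If $\chi\le k^2$, then $T=\sqrt\chi$. Each cut decreases $\|p-v\|^2$ by at least $\Delta^2$, so there are at most $R^2/\Delta^2=O(T)$ cuts.

If $\chi>k^2$, then $T^3=k\chi$, and we use the argument of Bubeck et al. (2020). Let $S_K(g)=\max_{x\in K}\langle g,x-c\rangle$. Gaussian integration by parts gives $\operatorname{st}(K)=c+E[gS_K(g)]$.

Suppose a cut changes $K$ to $K'$, and put $Z=S_K(g)-S_{K'}(g)\in[0,2R\|g\|]$. The point $\operatorname{st}(K')$ satisfies the cut, and $\|p-\operatorname{st}(K)\|\le\Delta/2$. So for every $t>0$, the Cauchy–Schwarz inequality gives
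$$\frac\Delta2\le E[\langle e,g\rangle Z]\le t\,EZ+E[(\langle e,g\rangle-t)_+Z]\le t\,EZ+2R\sqrt d\,\exp(-t^2/4).$$
Some $t=O(\sqrt{\log(2d\kappa)})$ makes the last term at most $\Delta/4$. Each cut then lowers $ES_K$ by at least $\Delta/(4t)$. Since $0\le ES_K\le r\sqrt{2\ln(2d)}$, the number of cuts is $O(t\sqrt{k\chi/T})=O(tT)$. ∎

**Lemma 8.** *Every stage ends with $f(x^{(j)})\le\min_Xf+8\delta$.*

*Proof.* Let $v$ minimize $f$ on $X$. After Line 4, the bounds on $D_f(\cdot,c)$ give $f(x)-f(v)\le\delta/4+LR^2/2+\tau r^2\le LR^2$.

The value $f(x)$ never increases. It therefore suffices to show that a phase starting with gap at most $2\Gamma$ ends with gap at most $\Gamma$. Suppose the gap exceeds $\Gamma$ throughout. By Lemma 6, Line 11 runs at most $8/\alpha=48\ell T$ times, $v$ satisfies every cut, and the phase does not end early. By Lemma 7, Line 12 runs $O(T\log(2d\kappa))$ times. For large $C$, this is fewer rounds than Line 7 prescribes, a contradiction. ∎

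**Guarantee of Sparse Estimator Recovery (Theorem 1).** A stage has $\tilde O(T)$ rounds, so the cost follows from Lemmas 4 and 5. For Option II we use $B_R\mathcal T(\kappa/B_R^2)=\min\{\sqrt\kappa,(B_R\kappa k)^{1/3}\}$.

Consider a stage with $\|c-x^*\|\le R$ and $g(x^*)\le R/500$. Since $c$ is $k$-sparse,
$$\|c-x^*\|_1\le\sqrt{2k}R+\|x^*-\mathcal H_k(x^*)\|_1\le r,$$
so $x^*\in X$. Put $u=x^{(j)}-x^*$. By (2), $|\langle\nabla f(x^*),u\rangle|\le6R\rho\,g(x^*)$. Lemmas 3 and 8 then give
$$\rho\|u\|^2\le17\delta+12\rho R^2/500\le\rho R^2/25.$$
Since $\mathcal H_k(x^{(j)})$ is a nearest $k$-sparse vector to $x^{(j)}$,
$$\|\tilde x^{(j+1)}-x^*\|\le2\|u\|+\|x^*-\mathcal H_k(x^*)\|\le R/2.\tag{8}$$

By induction, $\|\tilde x^{(j)}-x^*\|\le R_j$ holds up to $j=J$, or up to the first $j$ with $R_j<500g(x^*)$. In the second case, note that every stage satisfies $\|\tilde x^{(i+1)}-\tilde x^{(i)}\|\le2\|x^{(i)}-\tilde x^{(i)}\|\le2R_i$. The final error is then at most $5R_j<2500g(x^*)$. ∎

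**Guarantee of Objective Convergence (Corollary 1.2).** We round each $x^{(j)}$ to a sparse vector and then select among the results.

Let $u=x^{(j)}-c$, and let $\hat g$ estimate $\nabla f(x^{(j)})$. Keep the entries of $u$ larger than $r/m$ in magnitude. Redistribute the total magnitude of the other nonzero entries among those entries, keeping their signs. Fill them up to magnitude $r/m$ in increasing order of $\hat g_i\operatorname{sign}(u_i)$. The result $U$ satisfies
$$\|U\|_0\le m,\qquad\langle\hat g,U-u\rangle\le0,\qquad\|U-u\|_1\le2r,\qquad\|U-u\|^2\le2r^2/m\le R^2.$$
By Lemma 3, the point $\bar x^{(j)}=c+U$ satisfies
$$f(\bar x^{(j)})\le f(x^{(j)})+\delta/8+Lr^2/m+\delta/2\le f(x^{(j)})+\delta.$$

Write $\delta_j$ for $\delta$ at stage $j$. Start with $\bar x=\bar x^{(J-1)}$. For $j=J-2,\dots,0$, replace $\bar x$ by $\bar x^{(j)}$ if the estimate of $f(\bar x^{(j)})-f(\bar x)$, at the precision of stage $j$, is at most $-\delta_j$. The two points are within $8R_j$ of each other, so the error is at most $\delta_j$. Thus $f(\bar x)$ never increases, and in the end
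$$f(\bar x)\le f(x^{(j)})+3\delta_j\quad\text{for all }j.\tag{9}$$

Let $x^*$ be $k$-sparse, and consider a stage with $\|c-x^*\|\le R$, so that $x^*\in X$. If $f(x^{(j)})\le f(x^*)-3\delta$, then (9) finishes the proof. Otherwise $f(x^*)<\min_Xf+11\delta$. Applying (6) at the midpoint of $x^{(j)}$ and $x^*$ gives
$$\rho\|x^{(j)}-x^*\|^2\le77\delta\le\rho R^2/16.$$
As in (8), the next center lies within $R/2$ of $x^*$. If the induction reaches the last stage, then $f(\bar x)\le f(x^*)+11\delta_{J-1}\le f(x^*)+\rho4^{-J}R_0^2$. ∎

## Proof of the Lower Bound

We distribute the links of one chain among the losses, as in Han, Xie, and Zhang (2021). The links have flat zones, as in Woodworth and Srebro (2016), and are smoothed locally, as in Guzmán and Nemirovski (2015). Our chain runs through small hidden coordinates and ends in one large coordinate.

Let $T=\lfloor\mathcal T(c_0\varepsilon_0^2\chi)\rfloor$. If $T=0$, use $f_z(x)=\frac12\|x\|^2-n\mathbb I(z=z_1)x_{i_1}$ with uniform $z_1$ and $i_1$. Then $x^*=\mathbf e_{i_1}$, and the success probability is at most $1/16+1/d$.

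Assume now that $T\ge1$, and put
$$b=\frac{\varepsilon_0}3\min\Big\{\frac1{\sqrt T},\frac{\sqrt k}T\Big\},\qquad\lambda=\frac T{b^2}\le9c_0\chi.$$
Draw distinct coordinates $i_1,\dots,i_T$ uniformly, and independently draw i.i.d. uniform indices $z_1,\dots,z_T\in[n]$. Define $q_0=1$, $q_t(x)=x_{i_t}/b$ for $1\le t<T$, and $q_T(x)=x_{i_T}$. The links are
$$\varphi_t(x)=\Big(|q_t(x)-q_{t-1}(x)|-\frac1{4T}\Big)_+.$$
Let $x^\natural$ be supported on the chain, with every $q_t$ equal to 1. All links vanish there, and $\|x^\natural\|^2\le2$.

**Setting (C).** For small $c_0$ we have $\kappa-1\ge128n\lambda$. Define
$$G_z=8n\sum_{t:z_t=z}\varphi_t,\qquad M(w)=\frac{72nT}b(\|w\|-2)_+,$$
$$f_z(x)=\frac12\|x\|^2+\min_w\Big\{\max\{G_z(w),M(w)\}+\frac{\kappa-1}2\|w-x\|^2\Big\}.$$
The minimum is a Moreau envelope of a convex function, so $f_z$ is 1-strongly convex and $\kappa$-smooth.

Each coordinate occurs in at most two links. If $G_z$ has $T_z$ links, it is therefore $(16n\sqrt{T_z}/b)$-Lipschitz, and the envelope is at least $G_z-128n^2T_z/(b^2(\kappa-1))$. Averaging gives $f\ge\frac12\|\cdot\|^2+8\sum_t\varphi_t-1$. Since $f(x^\natural)\le1$,
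$$\|x^*\|\le2,\qquad\sum_t\varphi_t(x^*)\le\tfrac14.\tag{10}$$

**Setting (M).** Let $\vartheta:\mathbb R^d\to[0,1]$ be a smooth radial cutoff that equals 1 for $\|x\|\le4$ and 0 for $\|x\|\ge5$. We may take its gradient and Hessian to be bounded by absolute constants. Define
$$F_z=16T\sum_{t:z_t=z}\varphi_t^2,\qquad f_z(x)=\tfrac12\|x\|^2+n\vartheta(x)F_z(x)+C\lambda(\|x\|-2)_+^2.$$
Since each coordinate occurs in at most two links, $F=\sum_zF_z$ is $O(\lambda)$-smooth, and $\sum_z\|\nabla^2F_z\,u\|^2=O(\lambda^2)\|u\|^2$ almost everywhere. All $F_z$ and their gradients vanish at $x^\natural$. Hence $F=O(\lambda)$ and $\sum_z\|\nabla F_z\|^2=O(\lambda^2)$ on the ball of radius 5. The product rule gives, almost everywhere,
$$\|\nabla^2(\vartheta F)\|=O(\lambda),\qquad\sum_z\|\nabla^2(\vartheta F_z)u\|^2=O(\lambda^2)\|u\|^2.$$

The function $\vartheta F$ is convex on the ball of radius 4. Outside that ball, the Hessian of $(\|x\|-2)_+^2$ is at least the identity. So $f$ is 1-strongly convex for large $C$. The mean-square smoothness constant, which also bounds the smoothness of $f$, is at most $1+O(\sqrt n\lambda)\le\kappa$ for small $c_0$. Finally, $f(x^\natural)\le1$ implies $\|x^*\|\le2$ and $F(x^*)\le1$. So (10) holds again, by Cauchy–Schwarz.

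**The minimizer.** In both settings, flipping the sign of a coordinate outside the chain leaves $f$ unchanged. Thus $x^*$ is supported on the chain, and it is $k$-sparse when $k\ge\sqrt\chi\ge T$. By (10), $|q_t(x^*)-1|\le\frac12$ for all $t$. Therefore
$$x^*_{i_T}\ge\tfrac12,\qquad\operatorname{tail}(x^*)\le\tfrac32b\big(\sqrt T+T/\sqrt k\big)\le\varepsilon_0.$$

**Later links are invisible.** Call $x$ *$t$-blind* if $|x_{i_u}|\le b\|x\|/(64T)$ for all $u>t$. Let $f_z^{[t+1]}$ be $f_z$ with the links $u\ge t+2$ deleted. We claim that $f_z$ and $f_z^{[t+1]}$ have the same value and gradient at every $t$-blind $x$.

In setting (M), either $\|x\|\ge5$, or $|q_u(x)|\le1/(8T)$ for all $u>t$. The claim follows in both cases.

In setting (C), let $w$ attain the minimum that defines $f_z^{[t+1]}(x)$. It suffices to show that restoring the deleted links does not change the maximum at $w$. The point $w$ then remains the minimizer, and it determines both the value and the gradient.

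If $\|w\|\ge3$, then $G_z(w)\le24nT\|w\|/b\le M(w)$, and we are done. Otherwise, note that subgradients of $M$ at $w$ are nonnegative multiples of $w$. The optimality condition therefore gives $w=\gamma(x-\xi)$ with $\gamma\in(0,1]$, where $(\kappa-1)\xi$ is a subgradient of the truncated $G_z$ times a number in $[0,1]$. From $\kappa-1\ge128nT/b^2$ we get
$$\|\xi\|\le1,\qquad|\xi_{i_u}|\le\frac b{16T}\quad(u>t).$$
Hence $\gamma\|x\|\le4$, and $|w_{i_u}|\le b/(8T)$ for $u>t$. All deleted links vanish at $w$, which proves the claim.

**Counting queries.** Fix the random bits of the algorithm and run it against a simulated oracle. This oracle keeps a counter $t$, initially 0. It answers a query $(x,z)$ using $f_z^{[t+1]}$, and then increments $t$ if $z=z_{t+1}$. The simulation stops if $t$ reaches $T$. Until then it agrees with the true oracle, as long as each query is blind for the current counter.

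While the counter equals $t$, the answers so far depend only on $(i_u,z_u)_{u\le t}$ and on the misses of $z_{t+1}$. This has two consequences.

First, the counter leaves the value $t$ in fewer than $n/8$ calls with probability at most $1/8$. To reach $T$ in fewer than $nT/16$ calls, this must happen for more than half of the values. By Markov's inequality, that has probability at most $1/4$.

Second, given the answers so far, $i_{t+1},\dots,i_T$ are uniform among the unused coordinates. Any vector $x$ has at most $(64T/b)^2$ entries larger than $b\|x\|/(64T)$ in magnitude. So the probability that some query, or the output, is not blind is at most
$$nT\cdot\frac{T(64T/b)^2}{d-T}=O\Big(\frac{nT^3\lambda}d\Big)=O\Big(\frac{\kappa^{5/2}}d\Big),$$
which is at most $1/12$ for $d\ge C\kappa^3$.

A point $\hat x$ within $1/4$ of $x^*$ has $|\hat x_{i_T}|\ge\frac14\ge\|\hat x\|/9$, so it is not $t$-blind for any $t<T$. The success probability is therefore at most $\frac14+\frac1{12}=\frac13$. ∎

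## Conclusion

SPC-HT attains the optimal IFO complexity of stable sparse recovery for finite sums, up to logarithms, for both convex and mean-square smooth losses. Two questions remain open. When $k<\sqrt\chi$, our lower bound uses approximately sparse minimizers, so it does not exclude a faster method for exactly sparse ones. We also do not know whether the factor $B^{1/3}$ in Option II is necessary. Our results concern oracle calls: the auxiliary convex programs cost much more than a thresholding step, and we report no experiments.
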